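\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\etr}{\epsilon_{\mathrm{tr}}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}

\title{A Short Proof of the Separation between Online and Offline\\
Imitation Learning for Vlasov--Poisson Plasmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the separation between online and offline imitation learning that
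Xia, Li and Mou recently obtained for the controlled Vlasov--Poisson system.
A policy with small behavior cloning loss can make the electric field grow
exponentially, whereas a small online loss allows only polynomial growth. We
give short, self-contained proofs of both statements. They rest on one
$L^1$ comparison with free transport, in which no derivative falls on the
learner's distribution function. The online guarantee follows by the
Cauchy--Schwarz inequality, and its error term improves from
$\epsilon^{1/2}(1+t)^9$ to $\epsilon(1+t)^{3/2}$. The instability follows from a
Volterra equation for the field, without Sobolev estimates or semigroup
theory, and holds for larger initial perturbations.
\end{abstract}

\section{Introduction}
A plasma made of two counter-propagating beams can be unstable, so that a
small ripple in the density generates a rapidly growing electric field. A
controller that sees the whole state can prevent this by applying the
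opposite field. The particles then move freely, and the ripple disappears by
phase mixing. A controller with a few sensors cannot compute this action
exactly, but it can be trained to imitate it~\cite{XLMa}.

Xia, Li and Mou~\cite{XLM} showed that it matters where the imitation error is
measured. Their main result has two halves. An error that is small along the
expert's trajectory, as in behavior cloning (BC), can produce a field of
order one in logarithmic time~\cite[Theorem~1]{XLM}. An error that is small
along the learner's own trajectory is amplified at most
polynomially~\cite[Theorem~2]{XLM}.

Their two proofs, which are the only ones we know of, use different tools.
The first uses a spectral decomposition of the linearized operator, the
Gearhart--Pr\"uss theorem, and a nonlinear estimate in the Sobolev space
$H^3$. The second bounds the density pointwise by a second-order expansion
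along characteristics, and connects this bound to the loss by interpolation
and a bootstrap. Both theorems, however, concern only the electric field,
which in one dimension is controlled by the $L^1$ norm of the distribution.
This suggests a question:
\begin{quote}
\textit{Can the whole separation be proved by estimating the learner's
distribution in $L^1$ alone?}
\end{quote}
We show that it can. Our contributions are the following.
\begin{itemize}
\item We prove the instability of BC from an $L^1$ comparison inequality, one
contour shift and one continuity argument. The facts about the dispersion
relation that are quoted in~\cite{XLM} are also proved, in a few lines. The
admissible initial perturbation increases from order $\log^{-4}(1/\etr)$ to
order $\log^{-1}(1/\etr)$, where $\etr$ is the training error.
\item We deduce the online guarantee directly from the same inequality, with
no expansion, interpolation or bootstrap. The bound is linear in the error,
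holds on the whole training horizon, and does not depend on the Lipschitz
constant of the policy.
\end{itemize}
Section~\ref{sec:related} gives the sources of the ideas we use.
Section~\ref{sec:prelim} sets up the model and states the comparison with free
transport. Section~\ref{sec:results} states the two theorems, and
Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices,
and none of them uses a result of~\cite{XLMa,XLM}.

\subsection{Related work}\label{sec:related}
Our tools are classical in kinetic theory. What is new is the way they are
combined for this control problem.

\paragraph{Imitation learning for plasma control.}
Stabilizing fields for the Vlasov--Poisson system have been designed by pole
elimination~\cite{ELMY} and by cancellation-based feedback~\cite{LWC}. Behavior
cloning of the cancelling controller was analyzed in~\cite{XLMa}. The
formulation below, the counterexample policy and the separation itself are
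due to~\cite{XLM}. In discrete time, the advantage of measuring the loss on
the learner's trajectory is the basis of DAgger~\cite{RGB}.

\paragraph{Stability estimates and linear theory.}
Comparing two Vlasov solutions in $L^1$ while differentiating only one of them
is a known weak--strong stability argument; see Lafleche and
Saffirio~\cite[Proposition~2.1]{LS}. We apply it with the expert as the smooth
solution. The Laplace analysis of the linearized field goes back to
Landau~\cite{Landau}, and the instability criterion to Penrose~\cite{Penrose}.
See~\cite{MV} for the Volterra formulation and for phase mixing. Our resolvent
estimate follows Grenier, Nguyen and Rodnianski~\cite[Section~3]{GNR}, except
that the contour crosses a pole.

\paragraph{Nonlinear kinetic instability.}
Guo and Strauss proved nonlinear instability for double-humped
equilibria~\cite{GSa} and for periodic BGK waves~\cite{GSb}. The closest
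precedent for our continuity argument is Lin's work on BGK waves~\cite{Lin},
which avoids the loss of a velocity derivative by estimating the electric
field in $L^1$. Another route uses Grenier's high-order approximate
solutions~\cite{Grenier,HKH}, and rough equilibria are treated in~\cite{BEH}.
These results construct unstable initial data for an uncontrolled system.
They do not cover the present problem, where the instability is seeded by the
control and the initial perturbation is prescribed and may be much larger than
the seed.

\section{Preliminaries: Controlled Dynamics and Imitation Losses}
\label{sec:prelim}

\subsection{Vlasov--Poisson equations}
Let $\T=\R/L\mathbb Z$. We write $\|\cdot\|_p$ for the $L^p$ norm on $\T$ or on
$\T\times\R$, according to the argument. Wave numbers $k$ range over
$k_n=2\pi n/L$, $n\in\mathbb Z$, and
$\widehat g(k)=L^{-1}\int_\T e^{-ikx}g(x)\,dx$. With a control field $H_t(x)$,
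the system is
\begin{equation}\label{eq:vp}
\partial_tf_t+v\,\partial_xf_t-(E_t+H_t)\,\partial_vf_t=0,
\qquad
\partial_xE_t=1-\rho_t,
\qquad
\int_\T E_t\,dx=0,
\end{equation}
where $\rho_t=\int_\R f_t\,dv$, and $f_0\ge0$ has total mass $L$. We call
$F_t\coloneqq E_t+H_t$ the \emph{net field}.

As in~\cite{XLM}, a solution, or \emph{rollout}, is transported by its
characteristics. That is, $f_t\circ Z_t=f_0$, where $Z_t=(X_t,V_t)$ is the flow
of
\[
\dot X_t=V_t,\qquad \dot V_t=-F_t(X_t).
\]
In both theorems $F\in L^1_tW^{1,\infty}_x$ on bounded time intervals, so $Z_t$
is an area-preserving homeomorphism. This routine point is checked in
Appendix~\ref{app:setup}.

\paragraph{The expert and free transport.}
In any state the expert applies $H=-E$. Its own trajectory is therefore
$f_t^*(x,v)=f_0(x-vt,v)$, with density $\rho_t^*$ and field $E_t^*$. We keep the
hypothesis of~\cite{XLM} on the random initial condition. Put
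\[
\|f\|_{\mathcal C^m_q}\coloneqq
\max_{i+j=m}\ \sup_{x,v}\ (1+|v|)^q\,|\partial_x^i\partial_v^jf(x,v)|.
\]

\begin{assumption}[Initial regularity]\label{as:initial}
For some $\lambda_0,B_0>0$ and $q\ge2$, almost surely
$\sum_{m\ge0}\frac{\lambda_0^m}{m!}\|f_0\|_{\mathcal C^m_q}\le B_0$.
\end{assumption}

The next proposition is the common starting point of both proofs.

\begin{proposition}[Comparison with free transport]\label{prop:compare}
Under Assumption~\ref{as:initial}, every rollout satisfies
\begin{equation}\label{eq:L1}
\|E_t-E_t^*\|_\infty\le\|f_t-f_t^*\|_1
\le\int_0^t\|F_s\,\partial_vf_s^*\|_1\,ds,
\end{equation}
and, for $k\ne0$,
\begin{equation}\label{eq:field}
\widehat E_t(k)-\widehat{E_t^*}(k)
=-\frac1L\int_0^t(t-s)\iint e^{-ik(x+(t-s)v)}F_s(x)f_s(x,v)\,dx\,dv\,ds.
\end{equation}
\end{proposition}
\noindent The proof, an application of the chain rule, is in
Appendix~\ref{app:compare}.

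\subsection{Offline and online losses}
A policy $\pi$ assigns a control $H_t^\pi[g]$ to observations, possibly partial
and noisy, of a trajectory $g$ up to time $t$. The form of the observations
plays no role below. Let $f^\pi$ be the rollout of $\pi$, with field $E^\pi$ and
net field $F^\pi$. On a horizon $T$, the two losses are
\begin{align*}
\mathcal L_{\mathrm{BC}}(\pi)
&=\frac1T\int_0^T\mathbb E\,\|H_t^\pi[f^*]+E_t^*\|_2^2\,dt,\\
\mathcal L_{\mathrm{online}}(\pi)
&=\int_0^T\mathbb E\,\|H_t^\pi[f^\pi]+E_t^\pi\|_2^2\,dt
=\mathbb E\int_0^T\|F_t^\pi\|_2^2\,dt.
\end{align*}
Each loss is normalized as it is used in the corresponding theorem
of~\cite{XLM}.\footnote{The definition of $\mathcal L_{\mathrm{BC}}$ displayed
in~\cite{XLM} omits the factor $1/T$. Without that factor, the policy of
Section~\ref{sec:bc} has loss $T\etr^2$, and nothing else changes.}
The online loss thus measures the net field, which is the quantity on the
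right of~\eqref{eq:L1}.

\section{Theoretical results}\label{sec:results}
We state the offline half of the separation first, and then the online half.

\subsection{Instability of behavior cloning}\label{sec:bc}

\paragraph{Setup.}
We use the example of~\cite{XLM} without change. Let $\mu(v)$ be the equal
mixture of the Gaussian densities with means $\pm2$ and standard deviation
$1/2$, and set
\[
M=\int_\R\frac{\mu'(v)}v\,dv>0,\qquad L=\frac{5\pi}{\sqrt M}.
\]
Since $k_n^2=4n^2M/25$, we have $k_2^2<M<k_3^2$. The dispersion function is
\begin{equation}\label{eq:dispersion}
\D_k(\lambda)=1-\frac1{k^2}\int_\R\frac{\mu'(v)}{v-i\lambda/k}\,dv,
\qquad \Real\lambda>0.
\end{equation}
By Lemma~\ref{lem:roots} below, $\D_{k_2}$ has exactly one zero in this
half-plane. It is real, and we denote it by $\gamma_2$.

\paragraph{Initial data and policy.}
Take
\[
f_0(x,v)=\mu(v)\bigl(1+\zeta\cos(k_1x+\Theta)\bigr),
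\]
with a random amplitude $|\zeta|\le\epsilon_0$ and a uniform phase $\Theta$.
These data satisfy Assumption~\ref{as:initial}. Let $P_1$ be the projection onto
the modes $\pm k_1$. The policy cancels these modes and adds a small bias on
the next pair:
\begin{equation}\label{eq:policy}
H_t^\pi=-P_1E_t+\etr\varphi_2,
\qquad
\varphi_2(x)=\sqrt{2/L}\,\cos(k_2x).
\end{equation}

\begin{theorem}[Exponential instability under small BC loss]\label{thm:bc}
There are absolute constants $c_0,\delta_0,a_0,a_1>0$ such that the following
holds whenever $\etr>0$ is small enough and $\epsilon_0\le c_0/\log(1/\etr)$.
\begin{itemize}
\item The policy~\eqref{eq:policy} has $\mathcal L_{\mathrm{BC}}(\pi)=\etr^2$.
\item With $T^*=\gamma_2^{-1}\log\bigl(\delta_0/(a_0\etr)\bigr)$, every
realization of $(\zeta,\Theta)$ gives
\[
\|E_t^\pi\|_2\ge\tfrac12a_0\etr e^{\gamma_2t}-a_1\etr e^{\gamma_2t/2},
\qquad 0\le t\le T^*.
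\]
\end{itemize}
In particular, $\|E_{T^*}^\pi\|_2\ge\delta_0/4$, although the expert's field
decays exponentially.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:bc}.

\begin{remark}[Relation to the original]
Theorem~1 of~\cite{XLM} has the same conclusion under the hypothesis
$\epsilon_0\le c_\epsilon\log^{-4}(1/\etr)$. For any fixed $c_\epsilon$, this implies
our hypothesis once $\etr$ is small.
\end{remark}

\paragraph{Proof sketch.}
Writing $f^\pi=\mu+(f^\pi-\mu)$ in~\eqref{eq:field} gives a linear Volterra
equation for the net field, with an error controlled by
$\|F^\pi\|_\infty\|f^\pi-\mu\|_1$. The linear solution has size
$y_t=\etr e^{\gamma_2t}$. As long as $\|F^\pi\|_1$ has this size too,
\eqref{eq:L1} bounds the two factors by multiples of $y_t$ and $y_t+\epsilon_0$.
The relative error is then of order $y_t+\epsilon_0(1+t)$, which is small up to
time $T^*$.

\paragraph{The velocity derivative.}
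The main obstacle is that the nonlinear term of~\eqref{eq:vp} contains
$\partial_v(f^\pi-\mu)$. The proof of~\cite[Lemma~3]{XLM} bounds this term in
$H^3$ using the $H^3$ norm of $f^\pi-\mu$, which as written is one derivative
short. The issue does not arise here. In~\eqref{eq:L1} the derivative falls on
the explicit function $f^*$. In~\eqref{eq:field} it has fallen on a plane wave,
and the resulting factor $k$ has been cancelled by the Poisson equation.

\subsection{Stability under online imitation}\label{sec:online}
We keep the regularity hypothesis of~\cite{XLM} on the policy. It serves only to
make the characteristics well defined.

\begin{assumption}[Policy regularity]\label{as:policy}
There is $L_1<\infty$ with $\|\partial_xH_t^\pi\|_\infty\le L_1$ for all $t$.
\end{assumption}

\begin{theorem}[Polynomial growth under small online loss]\label{thm:online}
Suppose that Assumptions~\ref{as:initial} and~\ref{as:policy} hold, with any
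period $L$. Let $\eta\in(0,1)$ and
$\epsilon=(\mathcal L_{\mathrm{online}}(\pi)/\eta)^{1/2}$. With probability at
least $1-\eta$, for all $t\in[0,T]$,
\begin{equation}\label{eq:online}
\|E_t^\pi\|_2\le B_0L^{3/2}e^{-\lambda_0k_1t}
+\frac{2B_0L}{\lambda_0}\,\epsilon\,(1+t)^{3/2}.
\end{equation}
On the same event, with $C_1,C_2>0$ depending only on $B_0,\lambda_0,L$,
\begin{equation}\label{eq:online-original}
\|E_t^\pi\|_2\le C_1e^{-C_2t}+C_1\epsilon^{1/2}(1+t)^9,\qquad t\in[0,T].
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:online}.

\begin{remark}[Relation to the original]
Theorem~2 of~\cite{XLM} is the bound~\eqref{eq:online-original} restricted to
$t\le c_*\epsilon^{-2/9}$, with constants that may also depend on $L_1$. The
condition $t\le T$ is implicit there, since the loss does not constrain the
policy after time $T$.
\end{remark}

\paragraph{Proof sketch.}
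The derivative $\partial_vf_s^*$ grows at most linearly in $s$. Hence
\eqref{eq:L1} bounds $E_t^\pi-E_t^*$ by a multiple of
$\int_0^t(1+s)\|F_s^\pi\|_2\,ds$, and the Cauchy--Schwarz inequality finishes
the proof.

\section{Conclusion}\label{sec:conclusion}
Both halves of the separation come from comparing the learner with free
transport in $L^1$. The online loss bounds the net field, so the comparison
gives stability at once. The BC loss does not bound the net field, and the
comparison then shows that this field follows its linear growth until it is of
order one. We have not tried to optimize the power of $t$
in~\eqref{eq:online}, or to remove the remaining logarithm in
Theorem~\ref{thm:bc}. In higher dimensions the first inequality
in~\eqref{eq:L1} fails, and another norm would be needed.

\begin{thebibliography}{99}

\bibitem{BEH}
A.~Baradat, L.~Ertzbischoff, and D.~Han-Kwan.
Multiphasic formulation of Vlasov equations and applications.
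arXiv:2609.12659, 2026.

\bibitem{ELMY}
L.~Einkemmer, Q.~Li, C.~Mouhot, and Y.~Yue.
Control of instability in a Vlasov--Poisson system through an external electric
field. \emph{J. Comput. Phys.}, 530:113904, 2025.

\bibitem{Grenier}
E.~Grenier.
On the nonlinear instability of Euler and Prandtl equations.
\emph{Comm. Pure Appl. Math.}, 53:1067--1091, 2000.

\bibitem{GNR}
E.~Grenier, T.~T. Nguyen, and I.~Rodnianski.
Landau damping for analytic and Gevrey data.
arXiv:2004.05979, 2020.

\bibitem{GSb}
Y.~Guo and W.~A. Strauss.
Instability of periodic BGK equilibria.
\emph{Comm. Pure Appl. Math.}, 48:861--894, 1995.

\bibitem{GSa}
Y.~Guo and W.~A. Strauss.
Nonlinear instability of double-humped equilibria.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 12:339--352, 1995.

\bibitem{HKH}
D.~Han-Kwan and M.~Hauray.
Stability issues in the quasineutral limit of the one-dimensional
Vlasov--Poisson equation. \emph{Comm. Math. Phys.}, 334:1101--1152, 2015.

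\bibitem{LS}
L.~Lafleche and C.~Saffirio.
Uniqueness criteria for the Vlasov--Poisson system and applications to
semiclassical analysis. arXiv:2303.10634, 2023.

\bibitem{Landau}
L.~D. Landau.
On the vibrations of the electronic plasma.
\emph{J. Phys. (USSR)}, 10:25--34, 1946.

\bibitem{Lin}
Z.~Lin.
Nonlinear instability of periodic BGK waves for Vlasov--Poisson system.
\emph{Comm. Pure Appl. Math.}, 58:505--528, 2005.

\bibitem{LWC}
J.~Lu, L.~Wang, and J.~Calder.
Dynamical feedback control with operator learning for the Vlasov--Poisson
system. arXiv:2509.23063, 2025.

\bibitem{MV}
C.~Mouhot and C.~Villani.
On Landau damping. \emph{Acta Math.}, 207:29--201, 2011.

\bibitem{Penrose}
O.~Penrose.
Electrostatic instabilities of a uniform non-Maxwellian plasma.
\emph{Phys. Fluids}, 3:258--265, 1960.

\bibitem{RGB}
S.~Ross, G.~Gordon, and D.~Bagnell.
A reduction of imitation learning and structured prediction to no-regret online
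learning. In \emph{AISTATS}, PMLR 15:627--635, 2011.

\bibitem{XLM}
X.~Xia, Q.~Li, and W.~Mou.
Online imitation learning for stabilizing Vlasov--Poisson plasmas.
arXiv:2611.10870, 2026.

\bibitem{XLMa}
X.~Xia, Q.~Li, and W.~Mou.
Provable imitation learning for control of instability in partially-observed
Vlasov--Poisson equations. arXiv:2605.05081, 2026.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
If $\phi$ is a $C^1$ solution of $\partial_s\phi+v\,\partial_x\phi=0$, the chain
rule gives
\begin{equation}\label{eq:chain}
\phi_0-\phi_t\circ Z_t=\int_0^t(F_s\,\partial_v\phi_s)\circ Z_s\,ds.
\end{equation}

First take $\phi=f^*$. The left side is $(f_t-f_t^*)\circ Z_t$. Since the flow
preserves area, taking $L^1$ norms gives the second inequality
in~\eqref{eq:L1}. For the first, note that $E_t-E_t^*$ has mean zero and so
vanishes somewhere. Its supremum is therefore at most
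$\|\partial_x(E_t-E_t^*)\|_1=\|\rho_t-\rho_t^*\|_1\le\|f_t-f_t^*\|_1$.

Next fix $t$ and take $\phi_s=e^{-ik(x+(t-s)v)}$, for which
$\partial_v\phi_s=-ik(t-s)\phi_s$. Multiply~\eqref{eq:chain} by
$f_0=f_s\circ Z_s$ and integrate over $\T\times\R$ to obtain
\[
L\bigl(\widehat{\rho_t^*}(k)-\widehat\rho_t(k)\bigr)
=-ik\int_0^t(t-s)\iint\phi_sF_sf_s\,dx\,dv\,ds.
\]
Since $\widehat\rho(k)=-ik\widehat E(k)$ for $k\neq0$, this is~\eqref{eq:field}.
\qed

\section{Proof of results in Section~\ref{sec:bc}}\label{app:bc}

\subsection{Proof of Theorem~\ref{thm:bc}}
We drop the superscript $\pi$ and write $\gamma=\gamma_2$. Constants implied by
$\lesssim$ and $O(\cdot)$ depend only on the fixed profile $\mu$. We use two
facts about the linear problem, both proved after the theorem.

\begin{lemma}[Unstable roots]\label{lem:roots}
If $k^2>M$, then $\D_k$ has no zero with $\Real\lambda>0$. If $0<k^2<M$, it has
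exactly one. That zero is real, and $\D_k'$ is positive there.
\end{lemma}

Let $*$ denote convolution in time over $[0,t]$, and define
\[
K_k(t)\coloneqq t\int_\R e^{-ikvt}\mu(v)\,dv=t\cos(2kt)\,e^{-k^2t^2/8},
\qquad
G_k\coloneqq\sum_{n\ge1}(-K_k)^{*n}.
\]
Both are real and even in $k$. As $|K_k(t)|\le t$, the $n$th term of the series is
bounded by $t^{2n-1}/(2n-1)!$. Thus $G_k$ is continuous, $|G_k(t)|\le\sinh t$,
and the equation $u+K_k*u=S$ is equivalent to $u=S+G_k*S$.

\begin{lemma}[Resolvent kernel]\label{lem:resolvent}
Let $\kappa=1/\D_{k_2}'(\gamma)>0$. Uniformly in $|k|\ge k_2$ and $t\ge0$,
\[
G_k(t)=\kappa e^{\gamma t}\,\mathbf 1_{\{|k|=k_2\}}
+O\bigl(e^{\gamma t/2}/|k|\bigr).
\]
\end{lemma}

The expert's density is
$\rho_t^*=1+\zeta\cos(2k_1t)e^{-k_1^2t^2/8}\cos(k_1x+\Theta)$. So $E_t^*$ decays
at least exponentially, and $P_1E_t^*=E_t^*$. The error of the policy along the
expert's trajectory is therefore $\etr\varphi_2$, which gives
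$\mathcal L_{\mathrm{BC}}(\pi)=\etr^2$.

\paragraph{Step 1: An equation for the net field.}
Let $Q$ be the projection onto the modes $|k|\ge k_2$. It removes three Fourier
modes, so its norm on $L^1$ and on $L^\infty$ is at most $4$. Since $QE_t^*=0$,
\begin{equation}\label{eq:F}
F_t=Q(E_t-E_t^*)+\etr\varphi_2.
\end{equation}
Substituting $f_s=\mu+(f_s-\mu)$ in~\eqref{eq:field} yields
\[
\widehat F(k)+K_k*\widehat F(k)=\etr\widehat\varphi_2(k)-\widehat N(k),
\qquad|k|\ge k_2,
\]
where
\[
N_t(x)\coloneqq\int_0^t(t-s)\int_\R\bigl[F_s(f_s-\mu)\bigr]
\bigl(x-(t-s)v,\,v\bigr)\,dv\,ds.
\]
In particular,
\begin{equation}\label{eq:N}
\|N_t\|_1\le\int_0^t(t-s)\,\|F_s\|_\infty\|f_s-\mu\|_1\,ds.
\end{equation}
Solving the Volterra equation mode by mode gives
\begin{equation}\label{eq:split}
F_t=\etr\bigl(1+A(t)\bigr)\varphi_2+r_t,
\end{equation}
with
\[
A(t)=\int_0^tG_{k_2}(s)\,ds,
\qquad
r_t=-QN_t-\int_0^t\sum_{|k|\ge k_2}G_k(t-s)\widehat N_s(k)e^{ikx}\,ds.
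\]
Put $a_0=\kappa/\gamma$. By Lemma~\ref{lem:resolvent}, there is $a_1>0$ such that
\begin{equation}\label{eq:A}
|A(t)-a_0e^{\gamma t}|\le a_1e^{\gamma t/2}.
\end{equation}
The same lemma gives $\sum_{|k|\ge k_2}|G_k(t)|^2\lesssim e^{2\gamma t}$. Since
$|\widehat N_s(k)|\le\|N_s\|_1/L$, Parseval's identity bounds the sum in $r_t$ in
$L^2(\T)$, and hence in $L^1(\T)$. We get
\begin{equation}\label{eq:r}
\|r_t\|_1\lesssim\|N_t\|_1+\int_0^te^{\gamma(t-s)}\|N_s\|_1\,ds.
\end{equation}

\paragraph{Step 2: The remainder stays small.}
Let $\beta\in(0,1]$ be a constant to be chosen below, and set
\[
y_t=\etr e^{\gamma t},\qquad
\delta_0=a_0\beta,\qquad
c_0=\frac{\beta}{1+1/\gamma}.
\]
Then $T^*=\gamma^{-1}\log(\beta/\etr)$. For $\etr<\beta/e$ we have
$1+T^*\le(1+1/\gamma)\log(1/\etr)$, so
\begin{equation}\label{eq:small}
y_t\le\beta\quad\text{and}\quad\epsilon_0(1+t)\le\beta
\qquad\text{on }[0,T^*].
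\end{equation}
On this interval, the formula $f_s^*=\mu(v)(1+\zeta\cos(k_1(x-vs)+\Theta))$
shows that
\begin{equation}\label{eq:expert}
|\partial_vf_s^*|\le2|\mu'|+k_1\mu,
\qquad
\|f_s^*-\mu\|_1\le L\epsilon_0.
\end{equation}

Suppose that $t\le T^*$ and that $\|r_s\|_1\le y_s$ for all $s\le t$. Then, for
$s\le t$, we obtain in turn
\begin{align*}
\|F_s\|_1&\lesssim y_s
&&\text{by \eqref{eq:split} and \eqref{eq:A}},\\
\|E_s-E_s^*\|_\infty\le\|f_s-f_s^*\|_1&\lesssim y_s
&&\text{by \eqref{eq:L1} and \eqref{eq:expert}},\\
\|F_s\|_\infty\|f_s-\mu\|_1&\lesssim y_s(y_s+\epsilon_0)
&&\text{by \eqref{eq:F} and \eqref{eq:expert}},\\
\|N_s\|_1&\lesssim y_s(y_s+\epsilon_0)
&&\text{by \eqref{eq:N}}.
\end{align*}
Here we used $\int_0^sy_\tau\,d\tau\le y_s/\gamma$ and
$\int_0^s(s-\tau)y_\tau\,d\tau\le y_s/\gamma^2$. As $e^{\gamma(t-s)}y_s=y_t$, the
bound~\eqref{eq:r} now gives
$\|r_t\|_1\lesssim y_t\bigl(y_t+\epsilon_0(1+t)\bigr)$. By~\eqref{eq:small},
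\begin{equation}\label{eq:closed}
\|r_t\|_1\le C\beta\,y_t,
\end{equation}
where $C$ does not depend on $\beta$. Fix $\beta$ so that
$C\beta\le\frac12\min\{1,a_0\sqrt{L/2}\}$.

The ratio $\|r_t\|_1/y_t$ is continuous and vanishes at $t=0$. At a first time in
$[0,T^*]$ where it equals $1$, the bound~\eqref{eq:closed} would make it at most
$1/2$. So there is no such time, and~\eqref{eq:closed} holds on all of $[0,T^*]$.

\paragraph{Step 3: The lower bound.}
By~\eqref{eq:F} and~\eqref{eq:split}, $QE_t=\etr A(t)\varphi_2+r_t$. We pair this
with $\varphi_2$, using $\|\varphi_2\|_2=1$ and $\|\varphi_2\|_\infty=\sqrt{2/L}$.
By~\eqref{eq:A} and~\eqref{eq:closed},
\[
\|E_t\|_2\ge\int_\T E_t\varphi_2\,dx
\ge\etr A(t)-\sqrt{2/L}\,\|r_t\|_1
\ge\tfrac12a_0\etr e^{\gamma t}-a_1\etr e^{\gamma t/2}.
\]
At $t=T^*$ the right side is $\delta_0/2-a_1\sqrt{\beta\etr}$, which is at least
$\delta_0/4$ for small $\etr$. \qed

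\subsection{Proof of Lemma~\ref{lem:roots}}\label{app:roots}
The density $\mu$ is proportional to $e^{-2v^2}\cosh(8v)$, so
$\mu'/\mu=8\tanh(8v)-4v$. This function is odd and strictly concave on
$(0,\infty)$. It is positive at $1$ and negative at $2$. Hence it has a single
positive zero $b\in(1,2)$, and
\[
w(v)\coloneqq(b^2-v^2)\,v\,\mu'(v)\ge0\qquad\text{for all }v.
\]
The map $\lambda\mapsto z=\lambda^2$ is a bijection from $\{\Real\lambda>0\}$ onto
$\mathbb C\setminus(-\infty,0]$. Since $\mu'$ is odd, \eqref{eq:dispersion} reads
$\D_k(\lambda)=1-\int v\mu'(v)(z+k^2v^2)^{-1}dv$. Multiply this by $z+k^2b^2$,
which is nonzero and equals $(z+k^2v^2)+k^2(b^2-v^2)$. Using
$\int v\mu'\,dv=-1$, we find
\[
(z+k^2b^2)\,\D_k(\lambda)=\Phi(z)\coloneqq
z+k^2b^2+1-k^2\int_\R\frac{w(v)}{z+k^2v^2}\,dv.
\]
All zeros of $\Phi$ are real, because
\[
\Imag\Phi(z)=(\Imag z)\Bigl(1+k^2\int_\R\frac{w(v)}{|z+k^2v^2|^2}\,dv\Bigr).
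\]
On $(0,\infty)$ we have $\Phi'\ge1$. Also $\int w/v^2\,dv=b^2M+1$, so
$\Phi(0+)=b^2(k^2-M)$. Thus $\Phi$ has no zero if $k^2>M$, and exactly one if
$k^2<M$. At that zero, $\D_k'(\lambda)=2\lambda\Phi'(z)/(z+k^2b^2)>0$. \qed

\subsection{Proof of Lemma~\ref{lem:resolvent}}
For $\Real\lambda>0$, Fubini's theorem and an integration by parts in $v$ give
\[
\int_0^\infty e^{-\lambda t}K_k(t)\,dt
=\int_\R\frac{\mu(v)}{(\lambda+ikv)^2}\,dv=\D_k(\lambda)-1.
\]
In particular $|\D_k(\lambda)-1|\le(\Real\lambda)^{-2}$, so $\gamma\le1$. By scaling,
$\int_0^\infty|K_k|\lesssim k^{-2}$ and $\int_0^\infty|K_k''|\lesssim1$. Also
$K_k(0)=0$ and $K_k'(0)=1$. Estimating the Laplace transform directly, and again
after two integrations by parts in $t$, we obtain
\[
|\D_k(\lambda)-1|\lesssim\frac1{k^2+|\lambda|^2},\qquad\Real\lambda>0.
\]
So $\D_k(\lambda)\to1$ as $|k|+|\lambda|\to\infty$. By Lemma~\ref{lem:roots}, the
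only zero with $|k|\ge k_2$ is $\lambda=\gamma$, for $|k|=k_2$. By compactness it
follows that
\begin{equation}\label{eq:symbol}
\Bigl|\frac1{\D_k(\lambda)}-1\Bigr|\lesssim\frac1{k^2+|\lambda|^2}
\qquad\text{for }|k|\ge k_2,\quad\Real\lambda\ge\frac\gamma2,\quad
|\lambda-\gamma|\ge\frac\gamma2.
\end{equation}
For $\Real\lambda>1$, the Laplace transform of $G_k$ is the geometric series
$\sum_{n\ge1}(1-\D_k)^n=1/\D_k-1$. By~\eqref{eq:symbol} it is integrable on the
line $\Real\lambda=2$, so
\[
G_k(t)=\frac1{2\pi i}\int_{\Real\lambda=2}
e^{\lambda t}\Bigl(\frac1{\D_k(\lambda)}-1\Bigr)d\lambda.
\]
The decay in~\eqref{eq:symbol} lets us move the line to $\Real\lambda=\gamma/2$.
If $|k|=k_2$ we cross one simple pole, with residue $\kappa e^{\gamma t}$, and
otherwise we cross none. The integral over the new line is at most a constant
times
$e^{\gamma t/2}\int_\R(k^2+\omega^2)^{-1}d\omega=\pi e^{\gamma t/2}/|k|$. \qed

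\section{Proof of Theorem~\ref{thm:online}}\label{app:online}
We again drop the superscript $\pi$, and we may assume that the loss is finite.
By Markov's inequality, $\int_0^T\|F_s\|_2^2\,ds\le\epsilon^2$ with probability at
least $1-\eta$. Fix an outcome in this event.

\paragraph{Step 1: Distance to the expert.}
We have $\partial_vf_s^*(x,v)=(\partial_vf_0-s\,\partial_xf_0)(x-vs,v)$. So
Assumption~\ref{as:initial} gives
$|\partial_vf_s^*|\le(B_0/\lambda_0)(1+s)(1+|v|)^{-2}$. By~\eqref{eq:L1} and the
Cauchy--Schwarz inequality, first in $x$ and then in $s$,
\[
\|E_t-E_t^*\|_2\le\sqrt L\,\|E_t-E_t^*\|_\infty
\le\frac{2B_0\sqrt L}{\lambda_0}\int_0^t(1+s)\|F_s\|_1\,ds
\le\frac{2B_0L}{\lambda_0}\,\epsilon\,(1+t)^{3/2}.
\]

\paragraph{Step 2: Decay of the expert's field.}
This is the usual phase-mixing computation. Integrating by parts $m$ times in $v$
in $\widehat{\rho_t^*}(k)=L^{-1}\iint e^{-ik(x+vt)}f_0\,dx\,dv$ gives
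$|kt|^m|\widehat{\rho_t^*}(k)|\le2\|f_0\|_{\mathcal C^m_q}$. Multiplying by
$\lambda_0^m/m!$ and summing over $m$, we get
$|\widehat{\rho_t^*}(k)|\le2B_0e^{-\lambda_0|k|t}$. Since
$\sum_{k\ne0}k^{-2}=L^2/12$,
\[
\|E_t^*\|_2^2=L\sum_{k\ne0}\frac{|\widehat{\rho_t^*}(k)|^2}{k^2}
\le B_0^2L^3e^{-2\lambda_0k_1t}.
\]

Together the two steps prove~\eqref{eq:online}. If $\epsilon\le1$, this
implies~\eqref{eq:online-original}. If $\epsilon>1$,
then~\eqref{eq:online-original} follows from the bound
$\|E_t\|_\infty\le\|1-\rho_t\|_1\le2L$, which holds by conservation of mass. \qed

\section{Routine facts about the setup}\label{app:setup}
The following points are part of the setting of~\cite{XLM}, where they are taken
for granted or checked numerically. We verify them for completeness.

\paragraph{Positivity of $M$.}
By the first paragraph of Appendix~\ref{app:roots}, $\mu\ge\mu(0)$ on $[-1,1]$.
By Chebyshev's inequality, $\mu$ has mass at least $3/4$ on $\{1\le|v|\le3\}$.
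Since $\mu(0)\le e^{-8}$, an integration by parts gives
$M=\int(\mu(v)-\mu(0))v^{-2}dv\ge\frac1{12}-2e^{-8}>0$.

\paragraph{Regularity of the net field in Theorem~\ref{thm:online}.}
We have $\|E_t\|_\infty\le2L$ and, almost surely, $\int_0^T\|F_t\|_2\,dt<\infty$.
As $H_t=F_t-E_t$ is $L_1$-Lipschitz, it follows that
$R\coloneqq\int_0^T\|F_t\|_\infty\,dt<\infty$. Velocities change by at most $R$
along characteristics, so $f_t\le B_0(1+R)^2(1+|v|)^{-2}$. Hence
$\partial_xE_t=1-\rho_t$ is bounded, and $F\in L^1_tW^{1,\infty}_x$.

\paragraph{Existence of the rollout in Theorem~\ref{thm:bc}.}
Fix a bounded time interval. Given a continuous field $F$ that is Lipschitz in
$x$, transport $f_0$ by its flow. Call the result $f^F$ and its electric field
$E^F$, and set $\Gamma F=QE^F+\etr\varphi_2$. Then
$\|\Gamma F\|_\infty\le R_0\coloneqq8L+\etr\|\varphi_2\|_\infty$. If
$\|F\|_\infty\le R_0$, the velocity bound just used gives
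$\|\partial_x\Gamma F\|_\infty\le R_1$, with $R_1$ independent of $F$. So $\Gamma$
preserves the set of fields obeying these two bounds, which is closed in the
uniform norm. On this set, Gr\"onwall's inequality for the backward
characteristics and the decay of $\nabla f_0$ give
\[
\|(\Gamma F-\Gamma\widetilde F)_t\|_\infty
\le4\|f_t^F-f_t^{\widetilde F}\|_1
\le C'\int_0^t\|F_s-\widetilde F_s\|_\infty\,ds,
\]
where $C'$ depends on the time interval. A power of $\Gamma$ is therefore a
contraction. Its fixed point is the net field of the unique rollout, and it is
continuous in $(t,x)$ and Lipschitz in $x$.

\end{document}
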